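# Sign-stable sensitivity across sampling times: rigidity of analytic systems with a generic equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensitivity matrix of a system is sign-stable over an interval of initial states, at most $2n$ simulations give the tight interval enclosure of the reachable set. This paper asks which systems keep this property while the sampling time varies. An entry can then change sign only by *flipping*, at the same time for all initial states. We consider analytic autonomous systems of dimension $n\ge2$ with an equilibrium whose Jacobian lies outside a set of measure zero. We first prove that $n-1$ flips in each column force the system to be linear after a separate rescaling of each coordinate, and that $n-1$ cannot be lowered. We then deduce that, in the basin of such an equilibrium when it is exponentially stable, sign-stability holds at all large times only for these systems and for those needing just two simulations. Finally, for almost every stable Jacobian with non-real dominant eigenvalues, we characterize the systems for which the $2^n$ vertices of every interval in the basin give the tight enclosure at all times.

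**Index Terms.** Reachability analysis, sensitivity, monotone systems, linearization.

## I. Introduction

Interval reachability methods enclose the successors of a set of initial states in a box computed from a few simulations. Two simulations give the smallest such box for monotone systems [2], and mixed-monotonicity carries the idea to a larger class [3]. Xue, Fränzle and Mosaad [4] work instead with the sensitivity of the trajectories to the initial state. If no entry of this matrix changes sign over the initial interval, then $2n$ vertices determine the smallest box. Meyer, Coogan and Arcak [1] showed that this approach agrees with discrete-time mixed-monotonicity and extended it to bounded sensitivity, at the price of tightness. In the later developments [5], [6], sign-stability remains the condition that guarantees a tight result.

In these works the sampling time is fixed and sign-stability is checked numerically. To compute a reachable tube, or to sample aperiodically, one would like it over a range of times. The condition then still looks far weaker than monotonicity, because the sign pattern may change from one time to the next. Every linear system satisfies it, however it oscillates. We ask which nonlinear systems do.

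The closest results that we know concern a structure that is fixed in time. The Kamke–Müller conditions characterize the preservation of an orthant order [2], and $k$-positivity extends them to sets of vectors with few sign changes [8]. Sootla and Mauroy [7] show that eventual preservation of a fixed order, in the basin of an exponentially stable equilibrium, requires a real dominant eigenvalue. These results do not restrict systems whose sign pattern keeps changing.

Our contributions concern analytic autonomous systems with an equilibrium of Jacobian $A$.

1. Section III gives an explicit condition on $A$ under which finitely many flips force the system to be linear after rescaling each axis. The initial interval may be arbitrarily small and need not contain the equilibrium. The condition holds at every hyperbolic planar focus.
2. Section IV proves that $n-1$ flips per column suffice for almost every $A$, and that this number is optimal. For almost every Hurwitz $A$, it also classifies the systems that are sign-stable at all large times on an interval in the basin.
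3. Section V treats the weaker requirement that all $2^n$ vertices together give the tight enclosure, for almost every Hurwitz $A$ with non-real dominant eigenvalues.

Section VI applies the results to two oscillators and shows that some matrices $A$ must be excluded.

## II. Problem formulation

Let $n\ge2$ and let $X\subseteq\mathbb R^n$ be a product of open intervals containing $0$. We consider
$$\dot x=f(x),\qquad f(0)=0,\qquad A=Df(0),\tag{1}$$
where $f$ is real analytic on $X$ unless stated otherwise. Constant parameters, as in [1], can be frozen at any admissible value. The solution from $x$ is $\Phi(t;x)$ and its sensitivity is $s(t;x)=\partial\Phi(t;x)/\partial x$, so that $s(t;0)=e^{At}$.

We fix a connected open set $\Omega\ni0$ from which solutions exist in $X$ for all times under consideration. Examples are the basin of the origin when $A$ is Hurwitz, and $X$ itself when (1) is forward complete. The initial set $X_0\subset\Omega$ is a compact interval of $\mathbb R^n$ with non-empty interior. The sensitivity is *sign-stable* at time $T$ if
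$$s_{ij}(T;x)\,s_{ij}(T;\tilde x)\ge0\qquad\text{for all }i,j\text{ and all }x,\tilde x\in X_0 .$$

**Problem 1.** *Find the systems (1) whose sensitivity is sign-stable at every time in an open interval $J\subseteq(0,\infty)$.*

One family of solutions is evident. We call (1) *axis-linear* if there are analytic functions $g_i$ on the sides of $X$, with $g_i(0)=0$, $g_i'(0)=1$ and $g_i'>0$, such that
$$g_i'(x_i)f_i(x)=\sum_jA_{ij}\,g_j(x_j)\qquad\text{for all }i\text{ and }x\in X.\tag{2}$$
The variables $y_i=g_i(x_i)$ then satisfy $\dot y=Ay$, and $s_{ij}(T;x)$ has the sign of $(e^{AT})_{ij}$ for every $x$.

Let $e_1,\dots,e_n$ be the unit vectors and $\lambda=(\lambda_1,\dots,\lambda_n)$ the eigenvalues of $A$, ordered by decreasing real part. The matrix is *nonresonant* if $\lambda_l\ne\beta\cdot\lambda$ for all $l$ and all $\beta\in\mathbb N^n$ with $|\beta|\ge2$. We use the linearization theorems of Poincaré and Sternberg.

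**Lemma 2** ([10], [11]; see also [12]). *If $A$ is nonresonant, there is a unique formal power series $\Psi(x)=x+O(|x|^2)$ with $D\Psi\,f=A\Psi$. It satisfies*
$$\Psi(\Phi(T;x))=e^{AT}\Psi(x),\qquad s(T;x)=D\Psi(\Phi(T;x))^{-1}e^{AT}D\Psi(x).\tag{3}$$
*If $A$ is also Hurwitz, $\Psi$ converges and extends by (3) to an analytic diffeomorphism from the basin of $0$ onto an open set. If $A$ is Hurwitz and nonresonant and $f$ is only $C^\infty$, then (3) holds near $0$ for a $C^\infty$ map $\Psi$ with $\Psi(0)=0$ and $D\Psi(0)=I$.*

The map $\Psi$ usually mixes the coordinates and destroys intervals. By uniqueness, axis-linearity requires $D\Psi$ to be diagonal.

## III. Linearity from finitely many flips

### A. Flips of the sensitivity

A triple $(i,j,\tau)$ with $\tau>0$ is a *flip* if, for $T$ near $\tau$, we have $s_{ij}(T;\cdot)\ge0$ on $X_0$ on one side of $\tau$ and $s_{ij}(T;\cdot)\le0$ on $X_0$ on the other. It is a *zero* if $(e^{A\tau})_{ij}=0$. In both cases we say that it lies in row $i$ and column $j$.

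**Lemma 3.** *(a) If the sensitivity is sign-stable throughout $J$, and $s_{ij}(\cdot\,;x)$ changes sign at $\tau\in J$ for one $x\in X_0$, then $(i,j,\tau)$ is a flip. (b) If $(i,j,\tau)$ is a flip, then $s_{ij}(\tau;\cdot)=0$ on $\Omega$. In particular every flip is a zero.*

*Proof.* (a) By analyticity in time, $s_{ij}(T;x)$ has opposite strict signs just before and just after $\tau$. Sign-stability transfers them, as weak signs, to all of $X_0$. (b) Continuity gives $s_{ij}(\tau;\cdot)=0$ on $X_0$, and the identity theorem extends this to $\Omega$. ∎

### B. An explicit criterion

A *selection* $\Sigma$ is a set of zeros with exactly $n-1$ elements in each column. For $\nu\in\mathbb C$, define a linear map on the complex $n\times n$ matrices $K$ with zero diagonal by
$$L_\Sigma(\nu)K=\Big(\big[e^{A\tau}K-e^{\nu\tau}Ke^{A\tau}\big]_{ij}\Big)_{(i,j,\tau)\in\Sigma}.\tag{4}$$
Its domain and codomain both have dimension $n(n-1)$. We write $L_\Sigma(-\infty)$ for the map obtained by dropping the second term. The following assumption involves only $A$ and $\Sigma$.

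**Assumption 4.** *The matrix $A$ is irreducible, diagonalizable and nonresonant, and $L_\Sigma(\beta\cdot\lambda)$ is invertible for all $\beta\in\mathbb N^n\setminus\{0\}$.*

**Theorem 5.** *Under Assumption 4, if every element of $\Sigma$ is a flip, then (1) is axis-linear. If moreover $f$ is polynomial, then $f(x)=Ax$.*

*Proof.* We start with formal series. Write $D\Psi=(I+K)\Delta$, where $\Delta$ is the diagonal part of $D\Psi$. Then $K$ has zero diagonal and $K(0)=0$. Invertible diagonal factors do not affect the vanishing of an entry, so Lemma 3 and (3) give, for all $(i,j,\tau)\in\Sigma$,
$$\big[(I+K(\Phi(\tau;x)))^{-1}\,e^{A\tau}\,(I+K(x))\big]_{ij}=0.\tag{5}$$

Suppose that $K\ne0$ and let $K_m$, $m\ge1$, be its first nonzero homogeneous part. Since $\Phi(\tau;x)=e^{A\tau}x+O(|x|^2)$, the terms of degree $m$ in (5) give
$$\big[e^{A\tau}K_m(x)-K_m(e^{A\tau}x)\,e^{A\tau}\big]_{ij}=0 .$$
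Let $z_1,\dots,z_n$ be linear coordinates diagonalizing $A$, and expand $K_m=\sum_{|\beta|=m}K_\beta z^\beta$. Replacing $x$ by $e^{A\tau}x$ multiplies $z^\beta$ by $e^{(\beta\cdot\lambda)\tau}$. Hence $L_\Sigma(\beta\cdot\lambda)K_\beta=0$ for each $\beta$, and $K_m=0$, a contradiction.

Thus $D\Psi$ is diagonal, $\Psi_i=g_i(x_i)$, and (2) holds formally. Given $j$, irreducibility provides $i\neq j$ with $A_{ij}\ne0$. Restricting (2) to the $j$th axis yields
$$g_j(x_j)=f_i(x_je_j)/A_{ij}.\tag{6}$$
So $g_j$ converges and extends analytically to the whole $j$th side of $X$. By the identity theorem, (2) holds on $X$.

Given $i$, now choose $j\ne i$ with $A_{ij}\neq0$. Differentiating (2) in $x_j$ at the point $x_ie_i$ gives
$$g_i'(x_i)\,\partial_jf_i(x_ie_i)=A_{ij}.\tag{7}$$
Therefore $g_i'$ never vanishes, and (1) is axis-linear. If $f$ is polynomial, so is each $g_i$ by (6). Then (7) forces $g_i'$ to be constant, and (2) becomes $f(x)=Ax$. ∎

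Near a stable equilibrium, analyticity can be relaxed. The proof uses the iteration familiar from uniqueness proofs for smooth linearizations [11], [12].

**Corollary 6.** *Let $f$ be only $C^\infty$, let $A$ be Hurwitz and let $0$ be interior to $X_0$. Suppose that Assumption 4 holds, that $L_\Sigma(-\infty)$ is invertible and that every element of $\Sigma$ is a flip. Then (2) holds near $0$ with $C^\infty$ functions $g_i$.*

*Proof.* Equation (5) holds on a small forward invariant neighborhood of $0$, and the formal argument shows that all derivatives of $K$ vanish at $0$. By (5), $[e^{A\tau}K(x)]_{ij}=O(|K(\Phi(\tau;x))|)$. Inverting $L_\Sigma(-\infty)$ gives
$$|K(x)|\le c\max_{(i,j,\tau)\in\Sigma}|K(\Phi(\tau;x))|.$$
Iterate this $N$ times. The points reached have norm $O(\theta^N)$ for a fixed $\theta<1$, so $|K(x)|\le c_p(c\,\theta^p)^N$ for every $p$, with $c_p$ independent of $N$. Taking $c\,\theta^p<1$ and $N\to\infty$ gives $K=0$. ∎

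In the plane, Assumption 4 can be verified once and for all.

**Corollary 7.** *Let $n=2$, and let $A$ have non-real eigenvalues and nonzero trace. If each column has a flip, the conclusions of Theorem 5 hold.*

*Proof.* The matrix $A$ is irreducible, diagonalizable and nonresonant. Write $e^{At}=p(t)I+q(t)A$, and set $\kappa_1=A_{12}K_{21}$ and $\kappa_2=A_{21}K_{12}$. At an off-diagonal zero in column $j$ we have $q(\tau)=0$, and the corresponding equation of $L_\Sigma(\nu)K=0$ reads $\kappa_j=e^{\nu\tau}\kappa_j$. At a diagonal zero we have $q(\tau)\ne0$, and it reads $\kappa_j=e^{\nu\tau}\kappa_{3-j}$. In all four cases, the determinant of the two equations is a product of factors $1-e^{\nu t}$ with $t>0$. It is nonzero because $\operatorname{Re}(\beta\cdot\lambda)\ne0$ for $\beta\ne0$. ∎

## IV. Generic equilibria

### A. General position of the zeros

We say that $A$ is in *general position* if, for any $n-1$ distinct zeros $(i_k,j,\tau_k)$ in one column, the row vectors $e_{i_k}^\top e^{A\tau_k}$ are linearly independent. This property yields Assumption 4 after almost any uniform change of the decay rate.

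**Lemma 8.** *Let $A$ be irreducible, diagonalizable and in general position, with no entry of $e^{At}$ identically zero. For all but countably many $\sigma\in\mathbb R$, the matrix $A+\sigma I$ satisfies Assumption 4 for every selection.*

*Proof.* Fix $\Sigma$. The $n-1$ rows associated with column $j$ are independent and annihilate $e_j$, so their common kernel is $\mathbb Ce_j$. If $L_\Sigma(-\infty)K=0$, then $K$ is diagonal, hence zero. The entire function $\det L_\Sigma(\nu)$ thus has a nonzero limit as $\nu\to-\infty$, and so has countably many roots.

Replacing $A$ by $A+\sigma I$ leaves the zeros unchanged, multiplies each component of (4) by $e^{\sigma\tau}$, and replaces $\beta\cdot\lambda$ by $\beta\cdot\lambda+|\beta|\sigma$. Each of the countably many pairs $(\Sigma,\beta)$ therefore excludes countably many $\sigma$. Each possible resonance excludes at most one more. ∎

Call $A$ *typical* if neither $A$ nor any of its left or right eigenvectors has a zero entry, and $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$. Almost every matrix is typical, since only countably many nonzero polynomials in $A$ must not vanish. These are the entries, the Kalman determinants of $(A,e_i)$ and $(e_i^\top,A)$, and, for $m\in\mathbb Z^n\setminus\{0\}$, the product of $m\cdot\lambda$ over all orderings of the eigenvalues. A typical matrix is diagonalizable and nonresonant, each pair $(e_i^\top,A)$ is observable, and only conjugate eigenvalues share a real part.

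The next lemma is an analogue of the general position theorem for hyperplane sections of algebraic curves [13, Ch. III]. Its last step adapts the classical trisecant argument.

**Lemma 9.** *Almost every $A\in\mathbb R^{n\times n}$ is in general position.*

*Proof.* *Step 1: the zeros are simple.* Consider $(A,t)\mapsto(e^{At})_{ij}$ for $t>0$ and $A$ without zero entries. At a point where it vanishes, put $M=e^{At}$. If $M_{qj}\neq0$ for some $q\ne j$, conjugating $A$ by $I+\varepsilon e_ie_q^\top$ changes $M_{ij}$ at the rate $M_{qj}$. Otherwise $Me_j=M_{jj}e_j$, and the derivative in $t$ is $A_{ij}M_{jj}\ne0$. So $0$ is a regular value. By the parametric transversality theorem [14], it is also a regular value of $t\mapsto(e^{At})_{ij}$ for almost every $A$.

*Step 2: reduction to an identity.* Simple zeros depend analytically on $A$. Tuples of distinct simple zeros are therefore described by countably many analytic branches $A\mapsto(\tau_k(A))_k$, each defined on a ball. Along a branch, linear dependence is an analytic condition, so it holds either on a null set or everywhere.

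If the lemma fails, there are thus a ball $U$, a column $j$ and $r\le n-1$ distinct simple zeros $(i_k,j,\tau_k(A))$ whose rows are dependent for all $A\in U$. Take $r$ minimal. The rows are nonzero, so $r\ge2$ and $n\ge3$. By minimality, we can fix a typical $A\in U$ at which any $r-1$ of the rows are independent.

*Step 3: the case $r=2$.* If $i_1=i_2$, then $e_{i_1}^\top e^{A\delta}=a\,e_{i_1}^\top$ with $\delta=\tau_2-\tau_1\ne0$. Observability gives $e^{A\delta}=aI$. All eigenvalues then have the same real part, which is impossible for a typical matrix with $n\ge3$.

If $i_1\neq i_2$, let $C$ be the identity matrix with row $i_1$ replaced by any nearby row $c$. Dependence at $CAC^{-1}\in U$ means that $c=a\,e_{i_2}^\top e^{A\delta}$ for some $(a,\delta)\in\mathbb R^2$. But a smooth image of $\mathbb R^2$ contains no open subset of $\mathbb R^n$.

*Step 4: the case $r\ge3$.* For $b$ near $e_j$ and $i\ne j$, let $t_i(b)$ be the solution near $0$ of $e_i^\top e^{At_i}b=0$. It exists and is analytic because $A_{ij}\neq0$. Put $t_j(b)=0$, and let $C(b)$ have rows $e_i^\top e^{At_i(b)}$. Then $C(e_j)=I$ and $C(b)b=b_je_j$. The matrix $A_b=C(b)AC(b)^{-1}$ lies in $U$ and satisfies
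$$e_i^\top e^{A_bt}=e_i^\top e^{A(t+t_i(b))}C(b)^{-1}.$$
Set $\gamma_k(t)=e_{i_k}^\top e^{At}$ and $\theta_k(b)=\tau_k(A_b)+t_{i_k}(b)$. For all $b$ near $e_j$, the $r$ rows $\gamma_k(\theta_k(b))$ are dependent, any $r-1$ of them are independent, and
$$\gamma_k(\theta_k(b))\,b=0 .$$

Since the zeros are simple, differentiating this identity shows that $d\theta_k$ is a nonzero multiple of $\gamma_k(\theta_k)$. Hence $\theta=(\theta_1,\dots,\theta_{r-1})$ is a submersion, and $d\theta_r$ is a combination of $d\theta_1,\dots,d\theta_{r-1}$ with nonzero coefficients. Locally $\theta_r=F(\theta)$ with all $\partial_kF\ne0$, and on an open subset of $\mathbb R^{r-1}$,
$$\gamma_r(F(\theta))=\sum_{k<r}a_k(\theta)\gamma_k(\theta_k),$$
where the $a_k$ are analytic and nonzero. The operator $Y=(\partial_2F)\partial_1-(\partial_1F)\partial_2$ annihilates the left-hand side, so
$$a_1(\partial_2F)\,\dot\gamma_1-a_2(\partial_1F)\,\dot\gamma_2+\sum_{k<r}(Ya_k)\gamma_k=0 .$$

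Fix $\theta_2,\dots,\theta_{r-1}$ and let $E$ be the span of $\dot\gamma_2,\gamma_2,\dots,\gamma_{r-1}$ at these values. Modulo $E$, the last equation reads $\dot\gamma_1=\mu(\theta_1)\gamma_1$ with $\mu$ scalar and continuous. Thus, on an interval, $\gamma_1$ stays in a fixed subspace of dimension at most $\dim E+1\le r<n$. This contradicts the observability of $(e_{i_1}^\top,A)$. ∎

### B. Rigidity and large sampling times

We can now state the main result.

**Theorem 10.** *There is a set $\mathcal N\subset\mathbb R^{n\times n}$ of measure zero with the following property. If $A\notin\mathcal N$ and each column has at least $n-1$ flips, then (1) is axis-linear. If moreover $f$ is polynomial, then $f(x)=Ax$.*

*Proof.* Let $\mathcal N$ consist of the matrices that are not typical, are not in general position, or have $L_\Sigma(\beta\cdot\lambda)$ singular for some selection $\Sigma$ and some $\beta\neq0$. The first two sets are null. The third is measurable, being a countable union of projections of locally closed sets in the variables $(A,\tau,\lambda)$. By Lemma 8, its part outside the first two meets each line $A+\mathbb RI$ in a countable set. It is therefore null by Fubini's theorem. For $A\notin\mathcal N$, apply Theorem 5. ∎

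The set $\mathcal N$ restricts only the Jacobian, and the nonlinear terms are arbitrary. By Lemma 3, Theorem 10 solves Problem 1 whenever $A\notin\mathcal N$ and one trajectory from $X_0$ shows $n-1$ sign changes per column during $J$. If such a system is not axis-linear, sign-stability fails on a non-empty open subset of $J$, however much $X_0$ is shrunk around that initial state.

**Theorem 11.** *Let $A\notin\mathcal N$ be Hurwitz and let $X_0$ lie in the basin of $0$. The sensitivity is sign-stable at all large times if and only if one of the following holds:*

*(a) there are signs $\epsilon_i,\delta_j\in\{\pm1\}$ such that $\epsilon_i\delta_js_{ij}(T;\cdot)\ge0$ on $X_0$ for all $i,j$ and all large $T$;*

*(b) the system is axis-linear.*

*If $\lambda_1$ is not real, only (b) can occur.*

*Proof.* Sufficiency is clear. For necessity, take $\Omega$ to be the basin. Let $v,w$ be right and left eigenvectors for $\lambda_1$ with $w^\top v=1$, and put $\eta_j(x)=w^\top\partial_j\Psi(x)$. These functions are analytic on $\Omega$ and $\eta_j(0)=w_j\ne0$. So there is $x\in X_0$ at which none of them vanishes.

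In (3), $D\Psi(\Phi(T;x))\to I$ as $T\to\infty$. If $\lambda_1$ is real, then $e^{-\lambda_1T}s_{ij}(T;x)\to v_i\eta_j(x)\neq0$, and sign-stability gives (a). If $\lambda_1=\alpha+\mathrm i\omega$ with $\omega>0$, then
$$e^{-\alpha T}s_{ij}(T;x)=2\operatorname{Re}\big(v_i\eta_j(x)e^{\mathrm i\omega T}\big)+o(1).\tag{8}$$
Every entry then changes sign at arbitrarily large times. This excludes (a), and (b) follows from Lemma 3 and Theorem 10. ∎

In case (a), all rows have the same sign pattern up to a global sign, so two vertices give the tight enclosure [1]. In the setting of Theorem 11, the freedom to use up to $2n$ vertices thus adds only the axis-linear systems.

### C. Sharpness

Let $A$ be typical with $\lambda_1=\bar\lambda_2=\alpha+\mathrm i\omega$, $\omega>0$. At $x=0$ the error in (8) tends to zero together with its derivative. Each entry of $e^{At}$ therefore has simple zeros at times
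$$\tau_k=\tau_*+k\pi/\omega+o(1),\qquad k\to\infty.\tag{9}$$
The next result shows that the threshold of Theorem 10 cannot be lowered, even in a single column.

**Theorem 12.** *For every typical $A$ with $\lambda_1$ not real, there is a polynomial system (1) that is not axis-linear and has, on some interval $X_0$, $n-2$ flips in the first column and infinitely many in each of the others.*

*Proof.* Choose $n-2$ simple zeros $(1,1,\tau_k)$, and a vector $u\ne0$ with $u_1=0$ and $e_1^\top e^{A\tau_k}u=0$ for each of them. The map $\Psi(x)=x+ux_1^2$ has inverse $y\mapsto y-uy_1^2$. The field $f=(D\Psi)^{-1}A\Psi$ is polynomial and complete. It is not axis-linear, because $D\Psi$ is not diagonal.

We have $\Phi_1(T;x)=e_1^\top e^{AT}(x+ux_1^2)$. For $j\ge2$, this gives $s_{1j}(T;x)=(e^{AT})_{1j}$, which flips infinitely often by (9). Finally,
$$s_{11}(T;x)=(e^{AT})_{11}+2x_1\,e_1^\top e^{AT}u .$$
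The ratio $e_1^\top e^{AT}u/(e^{AT})_{11}$ is bounded near each chosen $\tau_k$. These zeros are thus flips when $|x_1|$ is small on $X_0$. ∎

## V. Tight enclosures from all vertices

One may try to escape Theorem 10 by simulating all $2^n$ vertices, as in the vertex method of [9]. We call $T$ *vertex-exact* on $X_0$ if, for every possibly degenerate interval $Y\subseteq X_0$, the set $\Phi(T;Y)$ has the same interval hull as the successors of the vertices of $Y$.

Taking $Y$ to be a segment shows that each $\Phi_i(T;\cdot)$ is then monotone on each axis-parallel segment of $X_0$. The converse follows by moving one coordinate at a time. This is weaker than sign-stability, since the direction of monotonicity may depend on the segment.

**Theorem 13.** *For almost every Hurwitz $A$ with $\lambda_1$ not real, and every $T_0\ge0$, there is a finite $T_1>T_0$ such that the following are equivalent for all analytic systems (1) with Jacobian $A$:*

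*(a) every $T\in(T_0,T_1)$ is vertex-exact on some fixed interval with $0$ in its interior;*

*(b) $\Psi$ maps each connected component of each slice $\{x_i=c\}$ of the basin into an affine hyperplane;*

*(c) every $T\ge0$ is vertex-exact on every interval in the basin.*

*Proof.* Define $\Gamma^i_{kl}=e_i^\top(D\Psi)^{-1}\partial_k\partial_l\Psi$. The row $e_i^\top(D\Psi)^{-1}$ is normal to the image of a slice $\{x_i=c\}$. So the $\Gamma^i_{kl}$ with $k,l\ne i$ are, up to a nonzero factor, the second fundamental form of that image. Condition (b) says that they all vanish. Differentiating the first identity in (3) twice in $x_j$ gives
$$\partial_js_{ij}=\sum_ls_{il}\,\Gamma^l_{jj}(x)-\sum_{k,l}\Gamma^i_{kl}(\Phi(T;x))\,s_{kj}s_{lj}.\tag{10}$$

Under (b), every remaining term on the right contains the factor $s_{ij}$. Along a segment parallel to $e_j$, the function $s_{ij}$ then solves a scalar homogeneous linear equation and cannot change sign. This proves (c), which clearly implies (a). It remains to choose $T_1$ so that (a) implies (b).

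*Step 1: choice of the zeros.* Let $A$ be typical and put $H_i=\{u\in\mathbb C^n:u_i=0\}$. Fix $i,j$, and let $u^k=e^{A\tau_k}e_j\in H_i$ for the zeros (9) of this entry. The first eigenvector is not in $H_i$, so the eigen-coordinates $z_2,\dots,z_n$ are coordinates on $H_i$. They satisfy
$$z_l(u^k)=c_l\rho_l^k(1+o(1)),\qquad c_l\ne0,\quad\rho_l=e^{\lambda_l\pi/\omega}.$$
The products $\rho_l\rho_{l'}$, $2\le l\le l'$, are distinct. Otherwise a difference $\lambda_l+\lambda_{l'}-\lambda_p-\lambda_{p'}$ would be an integer multiple of $\lambda_1-\lambda_2$, against rational independence.

A nonzero quadratic form on $H_i$ therefore takes at $u^k$ the value $\sum_qd_q\mu_q^k(1+o(1))$, with distinct $\mu_q$ and nonzero $d_q$. If $\mu_1$ has the largest modulus, the Cesàro means of this value divided by $\mu_1^k$ tend to $d_1$. Hence the form cannot vanish at all $u^k$ with $\tau_k>T_0$.

We can thus choose a set $\Sigma'$ of simple zeros after $T_0$, with $n(n-1)/2$ in each row $i$, such that no nonzero quadratic form on $H_i$ vanishes at all the corresponding vectors $e^{A\tau}e_j$. Let $T_1$ exceed all these times.

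*Step 2: removal of a null set.* For $Q=(Q^1,\dots,Q^n)$, with $Q^i$ a quadratic form on $H_i$, put
$$G(\nu)Q=\Big(Q^i(e^{A\tau}e_j)-e^{-\nu\tau}\sum_{l\ne j}(e^{A\tau})_{il}\,Q^l(e_j)\Big)_{(i,j,\tau)\in\Sigma'} .$$
This square linear map has an invertible limit as $\nu\to+\infty$, so its determinant has countably many roots. The shift from $A$ to $A+\sigma I$ preserves the admissible sets $\Sigma'$, of which there are countably many. Up to the factors $e^{2\sigma\tau}$, it replaces $G(\beta\cdot\lambda)$ by $G(\beta\cdot\lambda+(|\beta|+1)\sigma)$. The Fubini argument of Theorem 10 shows that, for almost every $A$, the map $G(\beta\cdot\lambda)$ is invertible for all admissible $\Sigma'$ and all $\beta\in\mathbb N^n$, including $\beta=0$.

*Step 3: conclusion.* Assume (a) and let $(i,j,\tau)\in\Sigma'$. Near $0$ there is an analytic function $T(x)$ with $T(0)=\tau$ and $s_{ij}(T(x);x)=0$. At an interior point where a smooth monotone function has zero derivative, its second derivative also vanishes. So the left-hand side of (10) is zero at $(T(x),x)$, and there
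$$\sum_{k,l\ne i}\Gamma^i_{kl}(\Phi)\,s_{kj}s_{lj}=\sum_{l\ne j}s_{il}\,\Gamma^l_{jj}(x),$$
with $\Phi=e^{A\tau}x+O(|x|^2)$ and $s=e^{A\tau}+O(|x|)$.

Suppose that the $\Gamma^i_{kl}$ with $k,l\neq i$ are not all zero, and let $z^\beta$ be a monomial of lowest degree occurring in them. Its coefficients form a tuple $Q\ne0$. Comparing coefficients of $z^\beta$ above gives $G(\beta\cdot\lambda)Q=0$, a contradiction. These functions therefore vanish near $0$, and by analyticity on the whole basin. ∎

In the language of [15], condition (b) says that the coordinate hyperplanes become a linear web. It is strictly weaker than axis-linearity. For $a\neq0$, the system $\dot x=Ax+(a^\top Ax)x$ is linearized by the projective map $\Psi(x)=x/(1+a^\top x)$, and so satisfies (b). The difference disappears for complete, globally stable systems.

**Corollary 14.** *In Theorem 13, suppose that the basin is $X$ and that all solutions exist in $X$ for all $t\in\mathbb R$. Then (a)–(c) hold if and only if (1) is axis-linear.*

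*Proof.* Axis-linearity implies (c). Conversely, $\Psi(X)$ is a neighborhood of $0$ invariant under $e^{-At}$, so it is $\mathbb R^n$. Under (b), the image of a slice is open and closed in a hyperplane, hence equal to it. For fixed $i$ these hyperplanes are disjoint, so they are parallel to the one through $0$, which is $\{y_i=0\}$. Thus $\Psi_i$ depends only on $x_i$. ∎

## VI. Examples

### A. Van der Pol oscillator

Consider $\dot x_1=x_2$, $\dot x_2=\mu(1-x_1^2)x_2-x_1$ with $0<\mu<2$. This system is polynomial, nonlinear and forward complete, and the origin is an unstable focus. By Corollary 7, no interval $X_0$ in the plane has a flip in both columns. This includes arbitrarily small intervals around points of the limit cycle.

### B. Cyclic gene network

On $(0,\infty)^3$, consider $\dot x_i=-x_i+\phi(x_{i-1})$, with indices modulo $3$. Here $\phi$ is analytic, positive and bounded, with $\phi'<0$. The Jacobian of this system is sign-stable everywhere. Let $x^*=\phi(x^*)$ and $k=-\phi'(x^*)$. After translating the equilibrium and rescaling time, $A=-P-I/k$, where $P$ is a cyclic permutation matrix.

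The matrix $-P$ is in general position. Indeed, if $e_i^\top e^{-P\tau}$ and $e_{i'}^\top e^{-P\tau'}$ are parallel, the circulant matrix $e^{-P(\tau-\tau')}$ is a multiple of a permutation matrix. Its eigenvalues then have equal moduli, which forces $\tau=\tau'$ and so $i=i'$. The other hypotheses of Lemma 8 are immediate.

Axis-linearity would give $g_i'(x_i)\phi'(x_{i-1})=-k\,g'_{i-1}(x_{i-1})$. This makes every $g_i'$ constant and $\phi$ affine, which is impossible. By Lemma 8 and Theorem 5, for all but countably many $k$, every interval $X_0$ has a column with at most one flip.

### C. An exceptional Jacobian

Let $f=(D\Psi)^{-1}A\Psi$ on $\mathbb R^4$, where
$$A=\begin{pmatrix}B&-I\\ I&B\end{pmatrix},\quad B=\begin{pmatrix}-4&1\\1&-4\end{pmatrix},\quad\Psi(x)=x+\tfrac14(1-\cos x_2)\,e_1 .$$
The matrix $A$ is irreducible, diagonalizable and nonresonant, with eigenvalues $-3\pm\mathrm i$ and $-5\pm\mathrm i$. By (3), each $2\times2$ block of $s(T;x)$ equals $\cos T$ or $\pm\sin T$ times
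$$e^{-4T}\cosh T\begin{pmatrix}1&a\\0&1\end{pmatrix}\begin{pmatrix}1&\tanh T\\ \tanh T&1\end{pmatrix}\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad|a|,|b|\le\tfrac14 .$$
This product is entrywise positive when $\tanh T>9/16$. So the sensitivity is sign-stable on every interval for all $T\ge1$, and every entry flips infinitely often. Yet $\partial_2f_3=\frac14\sin x_2$ while $A_{32}=0$, so (2) fails. The exceptional set in Theorems 10 and 11 therefore cannot be omitted.

## VII. Conclusion

At a single sampling time, sign-stability is a mild condition: it holds near any initial state where no entry of the sensitivity vanishes. Over a range of times it is far more restrictive. For analytic systems with a generic equilibrium, $n-1$ flips per column leave only linear systems with rescaled axes, and this number is optimal. Near a generic stable oscillatory equilibrium, simulating all vertices enlarges the class only to the systems described in Theorem 13. Outside these classes, some correction to the vertex enclosure, such as the compensation terms of [1], is needed for some intervals and sampling times.

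Two questions remain open. One is to describe the sign-stable systems whose Jacobian is exceptional, where Section VI-C suggests rescalings acting on blocks of coordinates. The other is whether a similar rigidity holds for systems without an equilibrium.
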